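# Sharp sample size thresholds for the null limit of the Sketched Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bing, Bunea and Niles-Weed derived the limit law of their estimator of the Sketched Wasserstein Distance for a fixed number $K$ of mixture components. Their simulations suggest that the null limit is accurate once the sample size $N$ reaches $K$. We determine the worst-case requirement, for known components and two samples from the same mixture. Suppose that the components are well conditioned and the smallest weight has order $1/K$. For samples of equal size, the threshold is $N\asymp K^{3/2}$. When one sample is larger by a fixed factor, it rises to $N\asymp K^2$: we construct a model in which the asymptotic test rejects a true null with probability tending to one whenever $K\ll N\ll K^2$. The matching upper bounds have no logarithmic factors and hold for every metric and every vocabulary size. We also show that, for metrics of bounded aspect ratio, the second threshold arises only when components overlap. For disjoint components, which include the classical empirical Wasserstein distance on $K$ points, an identity for transport norms cancels the skewness of the data, and $N\gg K^{3/2}$ suffices for any ratio of sample sizes.

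**Keywords:** Mixture distribution, Wasserstein distance, limiting distribution, growing dimension, topic model.

## 1 Introduction

The Sketched Wasserstein Distance $W^S$ of Bing, Bunea and Niles-Weed [3] compares two mixtures of the same $K$ components through the Wasserstein distance between their weights. The finite sample bounds in [3] allow $K$ to grow, but its limit theorems (Theorems 7 and 9) keep $K$ fixed. Section 4.2 of [3] simulates the Kolmogorov–Smirnov distance between the estimator and its null limit, for randomly generated components, and reports good agreement from $N\ge K$ onward. This paper finds the sample size at which such agreement is guaranteed. Two lines of earlier work bear on the question.

**Limit laws on discrete spaces.** Sommerfeld and Munk [7] obtained the limit of the empirical Wasserstein distance on a fixed finite space, and [8] treats a fixed countable space. The results of [3] let the vocabulary grow. None of these limit theorems covers a growing number of components.

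**Gaussian approximation in growing dimension.** Under the null, the estimator is a norm of a sum of independent vectors, so central limit theorems over convex sets apply. For well conditioned components and smallest weight of order $1/K$, the bound of Bentkus [2] requires $N\gg K^{7/2}$. Those of Zhai [10] and Fang and Koike [4] require $N\gg K^{5/2}$, up to logarithms. Ling [6] and Zhilova [12] recently removed the dimensional prefactor from moment bounds of this kind, and we make no priority claim for the sufficiency of $N\gg K^2$. Our first example shows that no bound using only moments of the Euclidean lengths of the summands can go below $K^2$, even for Wasserstein balls. Our upper bounds identify two situations in which one can nevertheless reach $K^{3/2}$.

### 1.1 The null limit

We follow the notation of [3]. The components are the linearly independent columns of a known matrix $A\in\mathbb R^{p\times K}$, $K\geq2$. Each column is a probability vector on $p$ words, and no row vanishes. Put
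$$D=\mathrm{diag}(\|A_{1\cdot}\|_1,\dots,\|A_{p\cdot}\|_1),\qquad M=A^\top D^{-1}A,\qquad A^+=M^{-1}A^\top D^{-1}.$$
Then $M\mathbb 1=\mathbb 1$, and the smallest eigenvalue $\lambda_K(M)$ lies in $(0,1]$. A known metric $d$ on $[K]$ defines the norm
$$\|x\|_d=\max_{f\in\mathcal F}f^\top x,\qquad \mathcal F=\{f:\ f_k-f_l\le d(k,l)\text{ for all }k,l,\ f_1=0\},$$
on vectors whose coordinates sum to zero. The aspect ratio $\kappa$ of $d$ is its largest distance divided by its smallest nonzero distance.

We observe the frequencies $\hat r_1,\hat r_2$ of independent samples of sizes $N_1\le N_2$ from the same mixture $r=A\alpha$, where $\alpha_{\min}=\min_k\alpha_k>0$. Let
$$N=\frac{N_1N_2}{N_1+N_2},\qquad \delta=\frac{N_2-N_1}{N_1+N_2}.$$
The one-sample problem is included as $N_2=\infty$, with $\hat r_2=r$, $N=N_1$ and $\delta=1$. The estimator of [3] satisfies $\sqrt N\,\widehat W^S=\|X\|_d$, and its null limit is $\|Z\|_d$, where
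$$X=\sqrt N A^+(\hat r_1-\hat r_2),\qquad Z\sim\mathcal N(0,A^+\Sigma_rA^{+\top}),\qquad \Sigma_r=\mathrm{diag}(r)-rr^\top .$$
We study
$$\mathrm{KS}=\sup_t\big|\mathbb P(\|X\|_d\le t)-\mathbb P(\|Z\|_d\le t)\big|$$
in terms of the effective count $\nu$ and the ratio $\tau$ given by
$$\nu=N\alpha_{\min}\lambda_K(M),\qquad \tau=\frac{\sqrt K+\delta^2K}{\nu}.$$

### 1.2 Our contributions

Section 2 constructs two models that together show that, for large $\nu$, the null limit can fail completely when $\tau$ is large. Section 3.1 shows that it holds in every model when $\tau$ is small. Section 3.2 removes the term $\delta^2K$ for components with disjoint supports and metrics of bounded aspect ratio. When $\alpha_{\min}\asymp1/K$, $\lambda_K(M)\asymp1$ and $\kappa\le3$, the worst-case requirements on $N$ are as follows.

| Components | $N_2=N_1$ | $N_2=2N_1$ |
|---|---|---|
| Disjoint supports | threshold $K^{3/2}$ | $N\gg K^{3/2}$ suffices |
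| Arbitrary supports | threshold $K^{3/2}$ | threshold $K^2$ |

These results concern the Gaussian calibration of the estimator in [3]. They do not restrict other calibrations, such as permutation tests.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian variable or vector, $\phi$ for the univariate standard Gaussian density, and $[\theta]$ for the point mass at $\theta$. For random vectors or their laws, $U\preceq V$ means that $\mathbb Eh(U)\le\mathbb Eh(V)$ for all convex $h$. Finally,
$$q=N/N_1=(1+\delta)/2,\qquad \bar q=N/N_2=(1-\delta)/2.$$

## 2 Lower bounds on the sample size

Let $K\ge4$, $0<a\le1/(2K)$, $0<\lambda\le1$ and $m=\lfloor(K-2)/2\rfloor$. Label the components $o,o',u_1,v_1,\dots,u_m,v_m$, with one more component $o''$ if $K$ is odd. Give weight $2a$ to each $v_i$, weight $a$ to each of $u_i,o',o''$, and the remaining weight to $o$.

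The component $o$ is a point mass on a word of its own. The other $K-1$ components, which we call light, are the columns of
$$\begin{pmatrix}\epsilon A_0\\ (1-\epsilon)\mathbb 1^\top\end{pmatrix}.$$
The last row is omitted if $\epsilon=1$. The square matrix $A_0$ is block diagonal, with a $2\times2$ block $B$ for each pair $(u_i,v_i)$ and the entry $1$ for each of $o',o''$.

**Model (a).** For $\lambda\le1/3$, take $\epsilon=3\lambda$ and
$$B=\begin{pmatrix}0&1/2\\1&1/2\end{pmatrix}.$$
Let $d$ be the shortest path metric of the graph formed by the paths $o-u_i-v_i-o'$ and the edges $oo'$ and $oo''$. All edges have length one, so $\kappa\le3$.

**Model (b).** Take $\epsilon=\lambda$, $B=I_2$ and the discrete metric. When $\lambda=1$, we have $A=I_K$, and $W^S$ is the total variation distance.

In both models, $p\le K+1$, $\alpha_{\min}=a$ and $\lambda_K(M)=\lambda$.

**Theorem 1.** *There are absolute constants $C_0,C$ such that the following hold whenever $\nu=Na\lambda\ge C$.*

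*(a) If $\delta^2\nu\ge C_0$, then in Model (a) there is a number $t$ with*
$$\mathbb P(\|X\|_d\le t)+\mathbb P(\|Z\|_d>t)\le\frac{C\nu}{\delta^2K}.$$

*(b) If $\delta^2\nu\le C_0$, then in Model (b) there is a number $t$ with*
$$\mathbb P(\|X\|_d>t)+\mathbb P(\|Z\|_d\le t)\le\frac{C\nu^2}{K}.$$

*Proof.* See Appendix A.1. □

**Remark 1.** Take Model (a) with $\lambda=1/3$, $a=1/(2K)$ and $N_2=2N_1$. If $K\ll N\ll K^2$, a test that uses any fixed quantile of $\|Z\|_d$ rejects the true null with probability tending to one. Each of the $m$ paths carries a flow whose mean is slightly displaced by the skewness of the counts. These displacements add up on the single edge $oo'$.

If in addition $N\gg K^{3/2}$, Theorem 2 below shows that discarding half of the larger sample restores the nominal level.

## 3 Upper bounds on the sample size

### 3.1 Arbitrary components

**Theorem 2.** *For every $p,K,A,\alpha,d,N_1,N_2$ as in Section 1.1,*
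$$\mathrm{KS}\le C\tau^{1/8}.$$

*Proof.* See Appendix A.2. □

The proof compares $X$ with a vector that has a large Gaussian part and the same low-order moments. This device is familiar from work on random matrix universality, such as [9], and from [11]. To use it without losing a logarithm, we prove a dimension-free lower bound on the Hessian of the log-density of a smoothed compound Poisson vector (Lemma 6).

**Corollary 1.** *Let $K\ge4$, $a\le1/(2K)$, $\lambda\le1/3$ and $Na\lambda\ge C$. Put $\tau=(\sqrt K+\delta^2K)/(Na\lambda)$. Then*
$$1-C/\tau\le\sup\mathrm{KS}\le C\tau^{1/8},$$
*where the supremum is over all $p,A,\alpha,d$ with $\alpha_{\min}\ge a$ and $\lambda_K(M)\ge\lambda$.*

*Proof.* Let $\nu=Na\lambda$. In either case of Theorem 1, the right side is at most $C/(K/\nu^2+\delta^2K/\nu)$. This is at most $4C/\tau$ when $\tau\ge1$, and the lower bound is trivial otherwise. The upper bound is Theorem 2. □

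### 3.2 Components with disjoint supports

For disjoint supports, $M=I_K$ and $A^+$ adds the frequencies within each support. The estimator is then the classical empirical Wasserstein distance on $([K],d)$. Its summands are as skewed as those in Model (a), but the following identity removes the leading effect of skewness.

**Proposition 1.** *Let $d$ be any metric on $[K]$ and $\alpha$ a probability vector. For $y\in\mathbb R^K$, put $\bar y=\mathbb 1^\top y$ and $T(y)=\|y-\bar y\alpha\|_d$. The nonnegative measures $\partial_k^2T$ satisfy*
$$\sum_{k=1}^K(y_k-\bar y\alpha_k)\,\partial_k^2T=0 .$$

**Theorem 3.** *If the components have disjoint supports, then for all $N_1\le N_2\le\infty$,*
$$\mathrm{KS}\le C\left(\frac{\kappa\sqrt K}{\nu}+\frac{\kappa^2}{\sqrt\nu}\right)^{1/7},\qquad \nu=N\alpha_{\min}.$$

*Proof.* Both results are proved in Appendix A.3. □

**Remark 2.** With the metric, weights and sample sizes of Remark 1, the null limit would hold for $N\gg K^{3/2}$ if the components were disjoint. The failure up to $K^2$ is therefore caused by their overlap, even though $M$ has condition number three.

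We have not optimized the exponents $1/8$ and $1/7$. We do not know whether the dependence on $\kappa$ in Theorem 3 is needed.

## A Proofs

For $v>0$, let $\Pi_1,\Pi_2$ be independent Poisson variables with means $v/q$ and $v/\bar q$, and put
$$Y_v=v^{-1/2}(q\Pi_1-\bar q\Pi_2).$$
If $\bar q=0$, read $\bar q\Pi_2$ as $v$. This is the standardized frequency difference of a word of probability $v/N$ when the sample sizes are Poisson. Its first four cumulants are $0$, $1$, $\delta/\sqrt v$ and $(q^3+\bar q^3)/v$.

We use the following form of Taylor's formula, for centered variables $U,U'$ of finite variance:
$$\mathbb Eh(U)-\mathbb Eh(U')=\int Q(y)\,h''(dy),\qquad Q(y)=\mathbb E(U-y)_+-\mathbb E(U'-y)_+ .\tag{1}$$
It holds whenever $h''$ is the sum of a finite signed measure and a bounded function.

### A.1 Proof of Theorem 1

**Step 1: the estimator.** Let $M_0$ be defined from $A_0$ as $M$ is from $A$. The light block of $M$ is
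$$\epsilon M_0+(1-\epsilon)\mathbb 1\mathbb 1^\top/(K-1).$$
The $2\times2$ blocks of $M_0$ equal $\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}$ in Model (a) and $I_2$ in Model (b). Hence $\lambda_K(M)=\lambda$.

Let $z$ be either $\sqrt N(\hat r_1-\hat r_2)$ or a $\mathcal N(0,\Sigma_r)$ vector. Write $z^L$ for its coordinates on the rows of $A_0$, and $z_*$ for its coordinate on the last row (zero if that row is absent). Since $M\mathbb 1=\mathbb 1$, the light part of $A^+z$ is $\epsilon^{-1}A_0^{-1}z^L+\gamma\mathbb 1$ for a scalar $\gamma$. Summing coordinates gives
$$(K-1)\gamma=(\mathbb 1^\top z^L+z_*)-\epsilon^{-1}\mathbb 1^\top z^L .$$
The sum of $z$ over a set of words has variance at most the probability of that set. Thus $\mathbb E(K\gamma)^2\le CKa/\epsilon$.

Put $x=\sqrt{\epsilon/a}\,A^+z$. Let $(y_i,y_i')$ be $(\epsilon a)^{-1/2}$ times the coordinates of $z$ on the two words of pair $i$. In both models these words have probabilities $\epsilon a$ and $2\epsilon a$. Write $O_2(\sqrt K)$ for a variable with second moment at most $CK$. Then $x_o,x_{o'},x_{o''}$ are $O_2(\sqrt K)$, and
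$$(x_{u_i},x_{v_i})^\top=B^{-1}(y_i,y_i')^\top,\qquad i\le m,$$
up to errors whose total $\ell_1$ norm is $O_2(\sqrt K)$.

**Step 2: the norms.** In Model (b),
$$\|x\|_d=\tfrac12\sum_i(|y_i|+|y_i'|)+O_2(\sqrt K).\tag{2}$$
In Model (a), $\|x\|_d$ is the least cost of a flow with divergence $x$. A flow is determined by its values $t_i$ on the edges $u_i\to v_i$, and its cost is
$$|x_{o''}|+\sum_i\big(|t_i|+|x_{u_i}-t_i|+|x_{v_i}+t_i|\big)+\Big|x_{o'}+\sum_i(x_{v_i}+t_i)\Big| .$$
The $i$th bracket grows at rate at least one as $t_i$ leaves the median of $0,x_{u_i},-x_{v_i}$. The last term is 1-Lipschitz in each $t_i$. These medians are therefore optimal. Substituting $B^{-1}(y,y')^\top=(y'-y,2y)^\top$ and using $\sum_iy_i=O_2(\sqrt K)$, we get
$$\|x\|_d=\sum_iR(y_i,y_i')+\Big|\sum_ig(y_i,y_i')\Big|+O_2(\sqrt K),\tag{3}$$
where
$$R(y,y')=|y|+\max(|y|,|y'|),\qquad g(y,y')=\mathrm{sgn}(y')\min(|y|,|y'|).$$

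**Step 3: variances and marginal laws.** Every function of $(y_i,y_i')_{i\le m}$ that is $C$-Lipschitz for $\ell_1$ has variance at most $CK$. In the Gaussian case this is the Poincaré inequality. In the sampled case it follows from the Efron–Stein inequality. Indeed, resampling one draw of sample $j$ changes the function by at most $C\sqrt{N/(\epsilon a)}/N_j$, and changes it at all with probability at most $CK\epsilon a$. Thus $\mathrm{Var}\|x\|_d\le CK$ in both cases.

Put $v=N\epsilon a$, which is $3\nu$ in Model (a) and $\nu$ in Model (b). The total variation distance between $\mathrm{Bin}(n,\theta)$ and $\mathrm{Poisson}(n\theta)$ is at most $\theta$ [1]. Apply this to the total count of a pair in each sample; given the total, its split has the same law in both cases. It follows that $(y_i,y_i')$ is within $6a$ in total variation of the independent pair $(Y_v,\sqrt2Y_{2v})$.

By Cauchy–Schwarz, this replacement changes the mean of each summand in (2) and (3) by $O(\sqrt a)$. A Gaussian pair can likewise be replaced by the independent pair $(G,\sqrt2G')$, since the two can be coupled within $O(\sqrt a)$ in $L^2$. The total error is $O(K\sqrt a)=O(\sqrt K)$.

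**Step 4: the means.** Consider Model (a). The function $R$ is even and convex in each argument, whereas $y\phi(y)$ is odd. Applying (1) and Lemma 1 to one argument at a time gives
$$\mathbb ER(Y_v,\sqrt2Y_{2v})-\mathbb ER(G,\sqrt2G')=O(1/v).$$
The second derivative of $u\mapsto g(y,\sqrt2u)$ is $\sqrt2\big([-|y|/\sqrt2]-[|y|/\sqrt2]\big)$. The same two results give
$$\mathbb Eg(Y_v,\sqrt2Y_{2v})=-\frac{\delta}{3\sqrt{2v}}\,\mathbb E\big[|Y_v|\phi(Y_v/\sqrt2)\big]+O(1/v).$$
The last expectation is at least $c$, because $\mathbb EY_v^2=1$ and $\mathbb EY_v^4\le4$.

In the Gaussian case, $\sum_ig(y_i,y_i')$ has mean zero, so its expected absolute value is $O(\sqrt K)$. For $C_0$ large, the mean of (3) in the sampled case therefore exceeds its Gaussian mean by at least
$$cK\delta/\sqrt\nu-C\sqrt K.$$
In Model (b), Lemma 2 shows that the mean of (2) in the sampled case falls short of its Gaussian mean by at least $cK/\nu-C\sqrt K$.

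If the term $C\sqrt K$ exceeds half of the leading term, the claimed bound is trivial. Otherwise, Chebyshev's inequality at the midpoint of the two means proves it. □

#### A.1.1 Lemmata for Theorem 1

**Lemma 1.** *For $v\ge1$, the function $Q_v(y)=\mathbb E(Y_v-y)_+-\mathbb E(G-y)_+$ satisfies*
$$\sup_y\Big|Q_v(y)-\frac{\delta}{6\sqrt v}\,y\phi(y)\Big|\le\frac Cv .$$

*Proof.* Let $\varphi$ be the characteristic function of $Y_v$. By Fourier inversion, it suffices to show that $\int|E(t)|t^{-2}dt\le C/v$, where
$$E(t)=\varphi(t)-e^{-t^2/2}\Big(1+\frac{\delta(it)^3}{6\sqrt v}\Big).$$
The exponent of $\varphi$ differs from $-t^2/2+\delta(it)^3/(6\sqrt v)$ by at most $t^4/(24v)$. Hence
$$|E(t)|\le Cv^{-1}(t^4+t^6)e^{-t^2/4}\qquad(|t|\le\sqrt v).\tag{4}$$
Partition the line into equal intervals $I_j$ centered at $t_j=2\pi j\sqrt v/q$, $j\in\mathbb Z$. The factor of $\varphi$ coming from $\Pi_1$ gives
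$$|\varphi(t)|\le e^{-c(t-t_j)^2}\qquad(t\in I_j).\tag{5}$$
The region $|t|>\sqrt v$ thus contributes at most $Cv^{-1}(1+\sum_{j\ge1}j^{-2})$. □

**Lemma 2.** *For every $C_0$ there are $c_1,v_0>0$ such that, if $v\ge v_0$ and $\delta^2v\le C_0$, then*
$$\mathbb E|Y_v|+\sqrt2\,\mathbb E|Y_{2v}|\le(1+\sqrt2)\,\mathbb E|G|-c_1/v .$$

*Proof.* Take any sequence with $v\to\infty$ and $\delta^2v\le C_0$. Put $U_v=\delta(\Pi_1+\Pi_2)$, so that $2\sqrt vY_v-U_v$ is an integer. The variable $U_v$ has bounded variance and is uncorrelated with $Y_v$. By the central limit theorem, along a subsequence $(Y_v,U_v\bmod1)$ converges to an independent pair $(G,\Theta)$. We represent $\Theta$ in $[0,1)$.

We evaluate
$$v\,(\mathbb E|G|-\mathbb E|Y_v|)=\frac1\pi\sum_j v\int_{I_j}\frac{\mathrm{Re}\,\varphi(t)-e^{-t^2/2}}{t^2}\,dt .$$
On $I_0$, we have $v(\mathrm{Re}\,\varphi(t)-e^{-t^2/2})\to t^4e^{-t^2/2}/96$, since $\delta\to0$. By (4) and (5), the term $j=0$ of the sum tends to $\sqrt{2\pi}/96$.

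For fixed $j\ne0$, the difference $t_j-4\pi j\sqrt v$ stays bounded, and
$$\varphi(4\pi j\sqrt v+t)=\mathbb Ee^{2\pi ijU_v+itY_v}\longrightarrow e^{-t^2/2}\,\mathbb Ee^{2\pi ij\Theta}.$$
By (5), the $j$th term is bounded by $C/j^2$ and tends to $\sqrt{2\pi}\,\mathbb E\cos(2\pi j\Theta)/(16\pi^2j^2)$. Using $\sum_{j\ge1}\cos(2\pi j\theta)/(\pi j)^2=\theta^2-\theta+1/6$ on $[0,1]$, we obtain
$$v\,(\mathbb E|G|-\mathbb E|Y_v|)\longrightarrow\tfrac18\sqrt{2/\pi}\;\mathbb E(\Theta-\tfrac12)^2 .$$
The same formula holds for $2v$, with $\Theta$ replaced by the sum modulo one of two independent copies. Both limits are nonnegative. If the first vanishes, then $\Theta=1/2$ almost surely, and the second is positive. Every sequence therefore has a subsequence along which $v$ times the deficit has a positive limit, which proves the lemma. □

### A.2 Proof of Theorem 2

We may assume that $\tau$ is smaller than a suitable absolute constant. Put $n=K-1$, $b=\nu^{-1/2}$ and $\ell=\log(1/b)$. Then $b$ is small, $n\le b^{-4}$ and $N\ge K\nu$.

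**Step 1: standardization.** Let $\pi_j=A_{j\cdot}^\top/\|A_{j\cdot}\|_1$ and $J\sim r$. One draw contributes a multiple of $M^{-1}(\pi_J-\mathbb E\pi_J)$ to $X$. Each $\pi_j$ is a probability vector, so every linear functional of this contribution can be written as $f^\top\pi_J$ with $\mathbb Ef^\top\pi_J=0$. Since $r_j\ge\alpha_{\min}\|A_{j\cdot}\|_1$,
$$\mathbb E(f^\top\pi_J)^2\ge\alpha_{\min}f^\top Mf\ge\alpha_{\min}\lambda_K(M)\max_j(f^\top\pi_j)^2 .$$
After a linear change of coordinates, $Z$ is thus standard Gaussian in $\mathbb R^n$. Moreover, $X$ is $\sqrt N$ times the difference of two sample means of a centered vector $\xi$ with identity covariance and $|\xi|\le b\sqrt N$.

Rescale the norm, now written $\|\cdot\|$, so that its Euclidean Lipschitz constant is one. Fix a test function $F=\max(\|\cdot\|,t')$ with $t'\in\mathbb R$. It is convex and 1-Lipschitz, and $F(ty)\le tF(y)$ for $t\ge1$.

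**Step 2: a family of laws.** Let $\mathsf m$ be $N$ times the law of $\xi/\sqrt N$. It is supported in $\{|x|\le b\}$, with $\int x\,d\mathsf m=0$ and $\int xx^\top d\mathsf m=I$. For a finitely supported measure $\rho$ on $[-2,2]$, define
$$S_\rho=\sqrt{\rho\{0\}}\,G+\sum_{\theta\ne0}\ \sum_{x\in\eta_\theta}\theta x,\qquad \mathcal E(\rho)=\mathbb EF(S_\rho).$$
Here the $\eta_\theta$ are Poisson processes with intensities $\rho\{\theta\}\theta^{-2}\mathsf m$, independent of each other and of $G$. Replacing $N_1,N_2$ by Poisson sample sizes turns $X$ into $S_{\rho_0}$, where
$$\rho_0=q[q]+\bar q[-\bar q].$$
This probability measure has mean $\delta$ and second moment $(1+3\delta^2)/4$.

If $\rho\{0\}>0$, let $p_\rho$ be the density of $S_\rho$. By Taylor's formula for $\theta\ne0$, and by the heat equation for $\theta=0$, the derivative of $\mathcal E$ with respect to the mass at $\theta$ is
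$$\Phi_\rho(\theta)=\int\mathsf m(dx)\int_0^1(1-u)\,du\int p_\rho(y-u\theta x)\,\partial_x^2F(dy)\ \ge0 .\tag{6}$$
For $t\ge1$ we have $S_{t\rho}\preceq tS_\rho$, as one sees by conditioning a Lévy process on its value at time $t$. Hence $\mathcal E(t\rho)\le t\mathcal E(\rho)$, and
$$\int\Phi_\rho\,d\rho\le\mathcal E(\rho).\tag{7}$$
Convexity of $\sigma\mapsto\mathbb EF(S_\rho+\sigma G')$, with $G'$ an independent standard Gaussian, gives
$$0\le\mathcal E(\rho+s[0])-\mathcal E(\rho)\le2s\,\Phi_{\rho+s[0]}(0).\tag{8}$$

Suppose that $\rho,\rho'$ have total masses in $[1,2]$ and that $\rho'-\rho$ annihilates polynomials of degree less than $k$, where $0\le k\le3$. Suppose also that the mass $s_t$ at zero of $(1-t)\rho+t\rho'$ is at least $b^2\ell^2$ for $0\le t\le1$. Lemma 5 and Taylor's formula in $\theta$ then give
$$\Big|\log\frac{\mathcal E(\rho')}{\mathcal E(\rho)}\Big|\le C\|\rho'-\rho\|_{\rm TV}\int_0^1\Big(\frac{b\ell}{\sqrt{s_t}}\Big)^kdt .\tag{9}$$

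**Step 3: creating a Gaussian part.** We claim that there is a probability measure $\rho^*$, not depending on $F$, with mean $\delta$, with $\rho^*\{0\}\ge1/2$, and with
$$|\log\mathcal E(\rho_0)-\log\mathcal E(\rho^*)|\le C(b^2+\delta b).\tag{10}$$
Put $\rho^+=\frac12[0]+\frac q2[2q]+\frac{\bar q}2[-2\bar q]$, so that $\rho_0\preceq\rho^+$.

*Case $\delta>1/3$.* Take $\rho^*=\rho^+$. Adding $b[0]$ to either $\rho_0$ or $\rho^+$ changes $\log\mathcal E$ by $O(b)$, by (8) and Lemma 5. Between the two resulting measures, (9) with $k=2$ and $s_t\ge b+t/2$ gives an error of at most $Cb^2\ell^3\le Cb$.

*Case $\delta\le1/3$.* Let $\rho^*$ be the probability measure on $\{-1,0,1\}$ with the same first two moments as $\rho_0$. It exists, with $\rho^*\{0\}\ge2/3$, because $\delta\le(1+3\delta^2)/4\le1/3$. Let
$$\rho^-=(1-\delta/q)[0]+(\delta/q)[q].$$
This measure has mean $\delta$ and support in $[-\bar q,q]$, so $\rho^-\preceq\rho_0$. Consider the two paths
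$$\rho_t^\pm=b^2[0]+(1-t)\rho_0+t\rho^\pm,\qquad0\le t\le t_0=\sqrt b .$$
Their masses at zero are at least $b^2+t/2$. By Lemma 6 and (6), the function $e^{\beta_t\theta^2/2}\Phi_{\rho_t^\pm}(\theta)$ is convex in $\theta$, where
$$\beta_t=C\Big(b^2+\frac{b^4}{(b^2+t)^2}\Big),\qquad \beta_t\le C,\qquad\int_0^{t_0}\beta_t\,dt\le Cb^2 .$$
Thus, for probability measures $\pi\preceq\pi'$ on $[-2,2]$,
$$\int\Phi_{\rho_t^\pm}\,d\pi\le e^{2\beta_t}\int\Phi_{\rho_t^\pm}\,d\pi'.\tag{11}$$

First apply (11) at $t=0$ with $\pi=[0]$ and $\pi'=\bar q[q]+q[-\bar q]\le2\rho_0$. Together with (7) and (8), this shows that adding $b^2[0]$ to $\rho_0$ changes $\log\mathcal E$ by $O(b^2)$.

Next apply (11) to $\rho^-\preceq\rho_0\preceq\rho^+$. Since $\int\Phi_{\rho_t^\pm}d\rho_0\le2\mathcal E(\rho_t^\pm)$ by (7),
$$\frac d{dt}\log\mathcal E(\rho_t^-)\le C\beta_t,\qquad\frac d{dt}\log\mathcal E(\rho_t^+)\ge-C\beta_t .$$
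It follows that
$$\log\mathcal E(\rho_{t_0}^-)-Cb^2\le\log\mathcal E(\rho_0)\le\log\mathcal E(\rho_{t_0}^+)+Cb^2 .$$
Finally, pass from either of $\rho_{t_0}^\pm$ to $\rho^*$ by three applications of (9).

1. Replace $(1-t_0)\rho_0$ by $(1-t_0)\rho^*$. Here $k=3$, and the error is at most $C(b\ell)^3t_0^{-3/2}$.
2. Replace $t_0\rho^\pm$ by $t_0\rho^*$. Here $k=2$, and the error is at most $Ct_0b^2\ell^2$.
3. Remove $b^2[0]$. Here $k=0$, and the error is at most $Cb^2$.

All three errors are $O(b^2)$, which proves (10).

**Step 4: conclusion.** By Lemma 4 and (10), uniformly over the test functions $F$,
$$\Big|\frac{\mathbb EF(X)}{\mathbb EF(S_{\rho^*})}-1\Big|\le C(b^2+\delta b+N^{-1/2})\le C\sqrt{\tau/K}.$$
Lemma 7 gives $\mathrm{KL}(S_{\rho^*}\|G)\le C\tau$. By Pinsker's inequality, $S_{\rho^*}$ and $G$ are within $C\sqrt\tau$ in total variation. The Gaussian transportation inequality gives $\mathbb E\|S_{\rho^*}\|\le\mathbb E\|G\|+C\sqrt\tau\le C\mathbb E\|G\|$. Lemma 3 now yields
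$$\mathrm{KS}\le C(h^{1/3}+\sqrt\tau/h).$$
Take $h=\tau^{3/8}$. □

#### A.2.1 Lemmata for Theorem 2

Lemmas 3 and 4 do not require $\tau$ to be small, and we use them again in Appendix A.3. Let $\mu=\mathbb E\|Z\|$. Given $0<h\le1$ and $t\ge0$, put $w=h(t+\mu)/\sqrt K$. Call a smooth function $\psi$ an *$h$-step* if, for some $t\geq0$, it rises from $0$ to $1$ within $[t-w,t+w]$ and satisfies $\|\psi'\|_\infty\le C/w$ and $\|\psi''\|_\infty\le C/w^2$.

**Lemma 3.** *We have*
$$\mathrm{KS}\le Ch^{1/3}+\sup_\psi|\mathbb E\psi(\|X\|)-\mathbb E\psi(\|Z\|)|,$$
*where $\psi$ ranges over $h$-steps. Moreover, suppose that $\mathbb E\|V\|\le C\mu$ and that $|\mathbb EF(U)-\mathbb EF(V)|\le\varepsilon\mathbb EF(V)$ for all $F=\max(\|\cdot\|,t')$. Then every $h$-step satisfies*
$$|\mathbb E\psi(\|U\|)-\mathbb E\psi(\|V\|)|\le C\varepsilon\sqrt K/h.$$

*Proof.* For the first claim, it suffices to show that $\mathbb P(|\|Z\|-t|\le w)\le Ch^{1/3}$ for small $h$.

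If $t\ge\sqrt h\mu$, then $w/t\le2\sqrt{h/K}$. The probability is at most the total variation distance between $Z/(1+w/t)$ and $Z/(1-w/t)$, which is $O(\sqrt h)$.

Otherwise, put $u=3\sqrt h\mu\ge t+w$ and $P=\mathbb P(\|Z\|\le u)$. In standardized coordinates, $\|Z\|$ dominates the absolute value of a standard Gaussian and has variance at most one. Hence $P\le u$ and $\mu\le u+P^{-1/2}\le2uP^{-3/2}$. This gives $P\le Ch^{1/3}$.

The second claim follows from $\psi(u)=\int\psi''(t')(\max(u,t')-t')\,dt'$ and $\int|\psi''|\le C/w$. □

**Lemma 4.** *Let $X'$ be formed from the same centered, scaled summands as $X$, with the numbers of summands replaced by independent Poisson variables of means $N_1,N_2$. Then*
$$|\mathbb EF(X')/\mathbb EF(X)-1|\le2N^{-1/2}$$
*for all $F=\max(\|\cdot\|,t')$.*

*Proof.* Partial sums of centered i.i.d. vectors satisfy $S_k\preceq S_{k'}\preceq(k'/k)S_k$ for $1\le k\le k'$, by conditional Jensen. Given the Poisson counts $k_1,k_2$, let $t^-$ and $t^+$ be the minimum and maximum of $1,k_1/N_1,k_2/N_2$, omitting the last ratio if $N_2=\infty$. Conditionally, $t^-X\preceq X'\preceq t^+X$. Now use $F(t^-y)\ge t^-F(y)$, $F(t^+y)\le t^+F(y)$ and $\mathbb E|t^\pm-1|\le2N^{-1/2}$. □

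**Lemma 5.** *If $\rho$ has total mass in $[1,2]$ and $s=\rho\{0\}\ge b^2\ell^2$, then*
$$|\Phi_\rho^{(k)}(\theta)|\le C(b\ell/\sqrt s)^k\,\mathcal E(\rho)\qquad(|\theta|\le2,\ 0\le k\le3).$$

*Proof.* In (6), write $p_\rho$ as a mixture of Gaussian densities with covariance $sI$ and centers $z$. Put $\omega=|x|/\sqrt s\le1/\ell$ and $g=\langle x,y-z\rangle/(|x|\sqrt s)$. The shift by $u\theta x$ multiplies the Gaussian density by
$$L_\theta=\exp(u\theta\omega g-u^2\theta^2\omega^2/2).$$
If $|g|\le\ell$, then $|\partial_\theta^kL_\theta|\le C(\omega\ell)^kL_{\theta'}$ for every $|\theta'|\le2$. If $|g|>\ell$, then $|\partial_\theta^kL_\theta|\phi(g)\le C\omega^ke^{-\ell^2/4}$.

Since $F$ is convex and 1-Lipschitz, $\partial_x^2F$ has mass at most $2|x|^2$ on each line parallel to $x$. The region $|g|>\ell$ therefore contributes at most
$$C(b/\sqrt s)^k\,ns^{-1/2}e^{-\ell^2/4}\le C(b/\sqrt s)^k .$$
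Consequently,
$$|\Phi_\rho^{(k)}(\theta)|\le C(b\ell/\sqrt s)^k(\Phi_\rho(\theta')+1).$$
Integrate over $\theta'$ with respect to $\rho$ and use (7). It remains to note that $\mathcal E(\rho)\ge c$. Indeed, $F$ dominates $|\langle e,\cdot\rangle|$ for some unit vector $e$, and $\langle e,S_\rho\rangle$ has variance at least one and a bounded fourth moment. □

**Lemma 6.** *Suppose that $\delta\le1/3$, $\rho\ge\frac16([q]+[-\bar q])$ and $s=\rho\{0\}\ge b^2$. Then, at every point, all eigenvalues of $\nabla^2\log p_\rho$ are at least $-C(1+b^2/s^2)$.*

*Proof.* Sums of log-convex functions are log-convex, so the conclusion is preserved under convolution with a probability measure. We may thus assume that $\rho=s[0]+\frac16([q]+[-\bar q])$. Let $\eta$ be the Poisson process of jumps $z=\theta x$, marked by $(\theta,x)$, and let $\mathsf n$ be its intensity.

Fix $y$ and a unit vector $e$, and condition on $S_\rho=y$. With $\zeta=y-\sum_{z\in\eta}z$, the conditional law of $\eta$ has density proportional to $\exp(-|\zeta|^2/(2s))$ relative to the Poisson law. Differentiation gives
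$$\partial_e^2\log p_\rho(y)=s^{-2}\,\mathrm{Var}\langle e,\zeta\rangle-s^{-1}.\tag{12}$$
We bound this variance by a Cramér–Rao argument. Adding a point $z$ changes $\zeta$ to $\zeta-z$ and multiplies the density by
$$L(z,\zeta)=\exp\big(\langle\zeta,z\rangle/s-|z|^2/(2s)\big).$$
Under the conditional law, the Mecke formula [5, Theorem 4.1] therefore reads
$$\mathbb E\sum_{z\in\eta}H(z,\eta\setminus z)=\mathbb E\int H(z,\eta)L(z,\zeta)\,\mathsf n(dz).\tag{13}$$

Let $\chi(t)=\min\{1,(1+t)_+/2\}$ and
$$W(z,\zeta)=\langle e,z\rangle\,\chi\big(\mathrm{sgn}(\theta)\langle\zeta,x\rangle/s\big).$$
Since $\chi(t)+\chi(-t)=1$, we have $\int zW(z,\zeta)\,\mathsf n(dz)=e/6$ for every $\zeta$. Also $L\ge\exp(-3/2)$ wherever $W\ne0$. Define
$$\Xi=\sum_{z\in\eta}\frac{W(z,\zeta+z)}{L(z,\zeta+z)}-\int W(z,\zeta)\,\mathsf n(dz).$$
By (13),
$$\mathbb E[H(\eta)\Xi]=\mathbb E\int\big(H(\eta\cup z)-H(\eta)\big)W(z,\zeta)\,\mathsf n(dz).$$
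Hence $\mathbb E\Xi=0$ and $\mathbb E[\langle e,\zeta\rangle\Xi]=-1/6$. Taking $H=\Xi$ and applying (13) once more gives
$$\mathbb E\Xi^2=\mathbb E\int\frac{W^2}{L}\,d\mathsf n+\mathbb E\iint\Big[(\exp(t)-1)\widetilde W\widetilde W'+(\widetilde W-W)(\widetilde W'-W')\Big]d\mathsf n\,d\mathsf n .$$
Here $t=\langle z,z'\rangle/s$, and
$$W=W(z,\zeta),\quad W'=W(z',\zeta),\quad\widetilde W=W(z,\zeta-z'),\quad\widetilde W'=W(z',\zeta-z).$$

The single integral is at most $C$. Since $1/3\le|\theta|\le1$, we have $|t|\le1$ and $|\widetilde W-W|\le C|t\langle e,z\rangle|$, and similarly for the primed terms. The bracket thus equals
$$tWW'+O\big(t^2(\langle e,z\rangle^2+\langle e,z'\rangle^2)\big).$$
Its first term integrates to $1/(36s)$. Its second integrates to $O(b^2/s^2)$, because $\int\langle z,z'\rangle^2\mathsf n(dz')\le b^2$.

Therefore $36\,\mathbb E\Xi^2\le s^{-1}+\beta$, with $\beta=C(1+b^2/s^2)$. By Cauchy–Schwarz,
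$$\mathrm{Var}\langle e,\zeta\rangle\ge(s^{-1}+\beta)^{-1}\ge s-\beta s^2 .$$
Substitution in (12) completes the proof. □

**Lemma 7.** *If $\rho$ is a probability measure with mean $\delta$ and $\rho\{0\}\ge1/2$, then*
$$\mathrm{KL}(S_\rho\|G)\le Cn(\delta^2b^2+b^4).$$

*Proof.* Let $\mathsf n$ be the jump intensity of $S_\rho$. For $0\le t\le1$, let $V_t$ have the same Gaussian part and jump intensity $t\mathsf n$. Write $v_tI$ for its covariance and $p_t$ for its density, and put
$$H(t)=\mathrm{KL}(V_t\|\sqrt{v_t}G)=\frac n2\big(1+\log(2\pi v_t)\big)+\int p_t\log p_t .$$
Then $H(0)=0$, $v_t\ge1/2$ and $\partial_tp_t=\int(p_t(\cdot-z)-p_t)\,\mathsf n(dz)$. The measure $\mathsf n$ is finite and $|\log p_t|$ grows at most quadratically, so we may differentiate:
$$H'(t)=\int\Big(\frac{|z|^2}{2v_t}-\mathrm{KL}(V_t+z\|V_t)\Big)\mathsf n(dz).$$
The variational formula for relative entropy gives
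$$\mathrm{KL}(V_t+z\|V_t)\ge|z|^2/v_t-\log\mathbb E\exp(\langle z,V_t\rangle/v_t).$$
With $E_3(u)=\exp(u)-1-u-u^2/2$, it follows that
$$H'(t)\le t\iint E_3(\langle z,z'\rangle/v_t)\,d\mathsf n\,d\mathsf n\le C\Big|\iint\langle z,z'\rangle^3d\mathsf n\,d\mathsf n\Big|+C\iint\langle z,z'\rangle^4d\mathsf n\,d\mathsf n .$$
The cubic integral equals $\delta^2\iint\langle x,x'\rangle^3d\mathsf m\,d\mathsf m$. The quartic integral is at most $16\iint\langle x,x'\rangle^4d\mathsf m\,d\mathsf m$. To finish, use $|\langle x,x'\rangle|\le b^2$ and $\iint\langle x,x'\rangle^2d\mathsf m\,d\mathsf m=n$. □

### A.3 Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* The function $T$ is convex and piecewise linear. Its Hessian is carried by the walls between its cones of linearity, and each wall corresponds to an edge of $\mathcal F$. As is standard for network flows, the constraints that are tight along an edge form a graph on $[K]$ with two connected components. The edge is therefore parallel to the indicator $\mathbb 1_S$ of the component $S$ that does not contain $1$.

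Put $g=\mathbb 1_S-\alpha(S)\mathbb 1$. The wall lies in $g^\perp$, and the Hessian there is a multiple of $gg^\top$ times surface measure. On this wall, the coordinates of $y-\bar y\alpha$ sum to zero over $S$ and over its complement. Since $g_k^2$ is constant on each of these sets, $\sum_k(y_k-\bar y\alpha_k)g_k^2=0$. □

*Proof of Theorem 3.* Rescale $d$ to have diameter one. We may assume that
$$\omega=\kappa\sqrt K/\nu+\kappa^2/\sqrt\nu$$
is small. Put $\sigma_k=\sqrt{\alpha_k}$, $v_k=N\alpha_k\ge\nu$ and $\Lambda=\sum_k\sigma_k(1-\alpha_k)$. Since $\|x\|_d\ge\|x\|_1/(2\kappa)$,
$$\mu=\mathbb E\|Z\|_d\ge c\Lambda/\kappa,\qquad\Lambda\ge(K-1)\sqrt{\alpha_{\min}} .\tag{14}$$
The Poissonized statistic $\|X'\|_d$ has the law of $T((\sigma_kY_{v_k})_k)$, and $\|Z\|_d$ has the law of $T((\sigma_kG_k)_k)$. In both cases the coordinates are independent.

Let $\psi$ be smooth with bounded first and second derivatives. Then
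$$\partial_k^2\psi(T)=\psi'(T)\,\partial_k^2T+\psi''(T)(\partial_kT)^2 .\tag{15}$$
We have $|\partial_kT|\le1-\alpha_k$, so $\partial_k^2T$ has mass at most $2(1-\alpha_k)$ on each line in direction $k$. Suppose that we change the law of $y_k/\sigma_k$, with $Q$ as in (1). Then $\mathbb E\psi(T)$ changes by at most
$$(1-\alpha_k)\big(2\sigma_k\|\psi'\|_\infty\|Q\|_\infty+\sigma_k^2\|\psi''\|_\infty\|Q\|_1\big).\tag{16}$$

**Step 1: removing discreteness.** Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Define
$$Q_v^\circ(y)=\frac{\delta}{6\sqrt v}\,y\phi(y)\chi(y/v^{1/8}),\qquad p_{v,t}=\phi+t(Q_v^\circ)'',\quad0\le t\le1 .$$
For large $v$, we have $|(Q_v^\circ)''|\le\phi$. Since $Q_v^\circ$ is odd, $p_{v,t}$ is a probability density with mean zero and variance one.

Lemma 1 and the bound on fourth moments give
$$|Q_v(y)-Q_v^\circ(y)|\le C\min(v^{-1},|y|^{-3}).$$
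In particular, $\|Q_v-Q_v^\circ\|_1\le Cv^{-1/2}$. By (16), replacing each $Y_{v_k}$ by a variable with density $p_{v_k,1}$ costs in total at most
$$C\Lambda\big(\|\psi'\|_\infty/\nu+\|\psi''\|_\infty/\sqrt N\big).\tag{17}$$

**Step 2: removing skewness.** Let $P_{k,t}(y)=\sigma_k^{-1}p_{v_k,t}(y/\sigma_k)$ and $P_t=\prod_kP_{k,t}$. Integrating by parts twice,
$$\frac d{dt}\int\psi(T)P_t=\sum_k\int\sigma_kQ_{v_k}^\circ(y_k/\sigma_k)\prod_{l\ne k}P_{l,t}(y_l)\ \partial_k^2\psi(T)(dy).$$
The second term of (15) contributes at most (17), since $\|Q_v^\circ\|_1\le Cv^{-1/2}$. In the first term, use
$$\sup_y\Big|Q_v^\circ(y)-\frac{\delta}{6\sqrt v}\,y\,p_{v,t}(y)\Big|\le\frac Cv .$$
Up to another error bounded by (17), the derivative is therefore
$$\frac{\delta}{6\sqrt N}\int\psi'(T)P_t\sum_ky_k\,\partial_k^2T(dy)=\frac{\delta}{6\sqrt N}\int\psi'(T)P_t\,\bar y\sum_k\alpha_k\,\partial_k^2T(dy),$$
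where the equality is Proposition 1.

In the $k$th term, integrate first along direction $k$. We have
$$\sup_{y_k}|\bar y|P_{k,t}(y_k)\le C\sigma_k^{-1}\Big(1+\Big|\sum_{l\ne k}y_l\Big|\Big),$$
and the sum inside has mean zero and variance at most one. The expression is thus bounded by $C\Lambda\|\psi'\|_\infty/\sqrt N$. Integrating over $t$ and adding Step 1 gives
$$|\mathbb E\psi(\|X'\|_d)-\mathbb E\psi(\|Z\|_d)|\le C\Lambda\Big(\frac{\|\psi'\|_\infty}{\nu}+\frac{\|\psi'\|_\infty+\|\psi''\|_\infty}{\sqrt N}\Big).\tag{18}$$

**Step 3: conclusion.** Taking $\psi(u)=u$ in (18) shows that $\mathbb E\|X'\|_d\le2\mu$. For an $h$-step, (14) gives $w\ge ch\Lambda/(\kappa\sqrt K)$. Using (14) again and $N\ge K\nu$, the right side of (18) is at most $C\omega/h^2$.

By Lemmas 3 and 4, replacing $X'$ by $X$ costs at most $C\sqrt{K/N}/h\le C\omega/h$. Hence
$$\mathrm{KS}\le C(h^{1/3}+\omega/h^2).$$
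Take $h=\omega^{3/7}$. □
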